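# Muon Learns Near-Optimal Margins and Higher-Rank Features than Adam Without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan, Zhang, Wang and Zhang showed that, at equal training loss, Muon gives a linear classifier a larger logit margin and a higher effective rank than Adam and gradient descent (GD). Their classes form identical disjoint blocks, and their proof uses this symmetry to reduce training to two scalars. We remove the symmetry and determine the size of both advantages. Our shared features are sparse, nonnegative and redundant, with overlapping supports of size at least of order $n$ and with unequal amplitudes. First, Muon's margin is within a factor $1-O(n^{-1/2})$ of the largest margin that any classifier can have at the same loss, while Adam and GD fall short by $\Omega(\log n)$ once the margin is of that order. This holds for arbitrary step sizes and momentum. Second, for supports of comparable size and under mild conditions on the baselines, Muon's effective rank is larger by a power of $n$. Finally, we show that in the original model GD overtakes Muon at exactly one loss value, and we locate it. As in the earlier work, Adam is modelled by sign descent and Muon uses exact orthogonalization.

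## 1 Introduction

Muon [2] replaces a gradient matrix by its polar factor. Ruan et al. [1] found that networks trained in this way have larger logit margins and more diverse hidden states than networks trained with Adam or SGD. They proved both effects for a linear classifier with $m=\Theta(n)$ identical blocks of $n$ classes, trained by momentum-free flows. Their comparison with Adam holds at every loss, and their comparison with GD holds down to a loss of $\exp(-c\sqrt n\log n)$.

In that model every gradient has the same singular vectors, so Muon moves along a straight line. This argument is unavailable once blocks overlap or classes carry different amplitudes. The theorems also give only an ordering of the optimizers. This raises the following question.

> Does Muon's advantage survive without symmetry? If it does, how large is it, and where does it end?

First, we study the **margin** for overlapping shared components with unequal sizes, amplitudes and class weights. At loss $\epsilon$, no classifier on $C$ classes has margin above $\Lambda=\log\frac{C-1}{e^\epsilon-1}$. We prove that Muon reaches $\Lambda(1-O(n^{-1/2}))$, whereas Adam and GD lose $\Omega(\min\{\Lambda,\log n\})$.

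Second, we study the **effective rank**. Adam and GD put almost all spectral energy into as many directions as there are shared components. Muon keeps a constant fraction outside them. For components of comparable size, this gives a polynomial gap in effective rank.

Finally, we treat balanced hierarchies exactly. Muon beats Adam at every loss and every depth. At depth two, its ordering against GD reverses exactly once, so the loss restriction in [1] is necessary.

> Muon's advantage does not depend on symmetry. Its margin is **nearly optimal**, and its effective rank is **polynomially larger**.

## 2 Related Work

**Margins and ranks at matched loss.** The closest work is [1], from which we take the classifier, the idealized optimizers and the matched-loss comparison. Our Theorem 3 also builds on its two-dimensional GD dynamics and its comparison of imbalance ratios. Li et al. [3] compare a margin-to-spread ratio after one step in a Gaussian associative memory. They find that GD overtakes Muon when facts greatly outnumber dimensions. Our model lies outside that regime because each class has a coordinate of its own.

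**Balanced learning by Muon.** Muon equalizes learning across frequencies in associative memories with orthogonal embeddings [4, 5]. It also balances subject and relation features in factual recall [6], where the analysis uses an invariant manifold supplied by symmetry. Kim et al. [7] treat Gaussian embeddings for one step, and for several steps under an approximation. Balanced learning can also hurt, by removing a useful simplicity bias [8]. We control the exact multi-step trajectory for deterministic features that have no invariant manifold of low dimension supplied by symmetry.

**Implicit bias.** As the loss tends to zero, GD, sign descent and Muon maximize margins normalized by different norms [9, 10, 11]. Those limits do not compare the logits of different optimizers at a common positive loss.

**Tools.** Lemma 6 is a vector form of the Sylvester-equation argument for perturbations of polar factors [12]. Our redundancy condition is a relative of incoherence [13]. Hierarchies have been diagonalized level by level in the study of linear networks [14]. The majorization facts we use are classical [15].

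## 3 Preliminaries

Each optimizer applies a map $\Phi$ to a descent direction.

- **GD** uses $\Phi(G)=G$.
- **Adam**, in the idealization of [1], uses the entrywise sign $\Phi(G)=\operatorname{sgn}(G)$. At a zero entry, any value in $[-1,1]$ is allowed.
- **Muon** uses $\Phi(G)=\operatorname{spec}(G)=UV^\top$, where $G=U\operatorname{diag}(\sigma)V^\top$ is the compact singular value decomposition.

A *run* starts at $W=0$. It is either an absolutely continuous solution of the flow $\dot W=\Phi(-\nabla\mathcal L(W))$, or an iteration

$$W_{k+1}=W_k+\eta_k\,\Phi\Big(-\sum_{i\le k}\beta_{k,i}\nabla\mathcal L(W_i)\Big).$$

Here the steps $\eta_k>0$ are arbitrary. For each $k$, the weights $\beta_{k,i}\ge0$ are arbitrary and not all zero. This covers heavy-ball and Nesterov momentum with any schedule. We interpolate the iterates linearly, with step $k$ lasting time $\eta_k$.

For a nonzero matrix $Z$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put $p_i=\sigma_i^2/\|Z\|_F^2$. The Top-$k$ energy and the effective rank are

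$$\operatorname{Top}_k(Z)=\sum_{i\le k}p_i,\qquad \operatorname{eRank}(Z)=\exp\Big(-\sum_i p_i\log p_i\Big).$$

## 4 A Case Study of One-Layer Models Without Symmetry

### 4.1 A Classification Model with Overlapping Components

**Data model.** Class $c\in[C]$ has weight $\pi_c$, with $\sum_c\pi_c=1$, and feature $x_c=(y_c,e_c)\in\mathbb R^{m+C}$. The vector $y_c$ is the shared part. We have rescaled the class-specific part to unit strength. Let $Y$ and $F$ be the matrices with columns $y_c$ and $x_c$. Let $S_i=\{c:Y_{ic}\neq0\}$ be the support of the $i$-th shared component. Fix a constant $\kappa\ge2$.

**Assumption 1 (Overlapping multi-component features).** For some $n$, the following conditions hold.

1. Each $y_c$ has between $1$ and $\kappa$ nonzero entries. These entries and the numbers $C\pi_c$ lie in $[1/\kappa,\kappa]$.
2. Each support satisfies $n/\kappa\le|S_i|\le\kappa C/n$.
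3. For each $c$ there is $\xi\in\mathbb R^C$ with $Y\xi=y_c$, $\|\xi\|_1\le\kappa$ and $\|\xi\|_2^2\le\kappa/n$.

The third condition says that the shared part of a class can be reconstructed from many classes. Given the first two conditions, it holds in each of the following cases, possibly after enlarging $\kappa$.

- *Each pair $(y_c,\pi_c)$ is common to at least $n$ classes.* We then call the features **repeated**. Take $\xi$ uniform on those classes. This case contains the model of [1], where $y_c=ae_g$ on block $g$. It also contains unbalanced trees of bounded depth.
- *Each component is the only active component of at least $n$ classes.* Average those classes to obtain the coordinate vectors. The remaining overlaps and all amplitudes are arbitrary, so no two classes need be alike.
- *The classes form a grid, with one unit component for each row and each column.* Take the row average plus the column average minus the overall average.

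**Classification model.** A classifier $W\in\mathbb R^{C\times(m+C)}$ has logit gaps $q_{jc}=(WF)_{cc}-(WF)_{jc}$ for $j\ne c$. Its loss is

$$\mathcal L(W)=\sum_c\pi_c\ell_c,\qquad \ell_c=\log\Big(1+\sum_{j\ne c}e^{-q_{jc}}\Big).$$

Its representation is $Z(W)=\Pi WF$, where $\Pi=I-\mathbf 1\mathbf 1^\top/C$. Its margin is $\gamma(W)=\min_{j\ne c}q_{jc}$.

In [1] all classes have the same margin, so $\gamma$ equals the average margin used there. Without symmetry we use the minimum, since the average is unbounded at a fixed loss.

If all gaps equal

$$\Lambda=\Lambda(\epsilon):=\log\frac{C-1}{e^\epsilon-1},$$

then the loss is $\epsilon$. The loss decreases in each gap, so every classifier with loss $\epsilon$ satisfies

$$\gamma(W)\le\Lambda\le\max_{j\ne c}q_{jc}.\tag{1}$$

Thus $\Lambda$ is the best possible margin at loss $\epsilon$.

**Training dynamics.** For $\epsilon\in(0,\log C)$, let $t_\epsilon$ be the first time at which a run has loss $\epsilon$. Write $W^{\mathsf A}_\epsilon$ and $Z^{\mathsf A}_\epsilon$ for the weights and representation of optimizer $\mathsf A$ at that time. Our statements concern runs that reach this loss. The three flows always do (Appendix A).

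### 4.2 Theoretical Results

In Theorems 1 and 2, the positive constants $K,\theta,n_0$ depend only on $\kappa$, and $n\ge n_0$. Put $\lambda=\min\{\Lambda,\log n\}$. We call $\epsilon$ **admissible** if $0<\Lambda\le\theta\sqrt n$, or if the features are repeated and $0<\Lambda\le\theta\sqrt n\log n$. In the model of [1], this includes every $\epsilon\in[\exp(-c\sqrt n\log n),\log C)$ for a suitable $c>0$.

**Theorem 1 (Near-optimal margin of Muon).** *Under Assumption 1, the following hold for every admissible $\epsilon$ and all runs.*

1. *Muon nearly attains the bound (1):*
$$\Big(1-\frac K{\sqrt n}\Big)\Lambda\le\gamma(W_\epsilon^{\mathsf{Muon}})\le\Lambda .$$
*For repeated features, this holds for every $\epsilon\in(0,\log C)$.*

2. *For $\mathsf A\in\{\mathsf{Adam},\mathsf{GD}\}$,*
$$\gamma(W_\epsilon^{\mathsf{Muon}})-\gamma(W_\epsilon^{\mathsf A})\ge\theta\min\{\Lambda,\log n\}.$$

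For example, let $\epsilon$ be fixed and let $C$ be polynomial in $n$. Then no training method can improve on Muon's margin by more than $O(\log n/\sqrt n)$. Adam and GD trail it by $\Omega(\log n)$, however their step sizes and momentum are tuned.

For the next result, define

$$f=\frac{\|Y\|_F^2}{\|F\|_F^2},\qquad s=\max_i|S_i|,\qquad \delta=\frac{K\Lambda^2}{n\lambda^2}.$$

The number $f$ is the share of input energy in the shared components. It satisfies $1-f\ge1/(1+\kappa^3)$.

**Theorem 2 (Polynomial effective-rank advantage of Muon).** *Under Assumption 1, let $\epsilon$ be admissible. Then $\delta+K/\sqrt n\le(1-f)/2$, and the following hold.*

1. *Every Muon run satisfies*
$$\operatorname{Top}_m(Z_\epsilon^{\mathsf{Muon}})\le f+\frac K{\sqrt n},\qquad \operatorname{eRank}(Z_\epsilon^{\mathsf{Muon}})\ge K^{-1}C\,s^{-f-K/\sqrt n}.$$

2. *Let $\mathsf A$ be the GD flow, or plain GD with steps at most the inverse smoothness constant of $\mathcal L$, or an Adam run with $t_\epsilon\le\kappa\Lambda$. Then*
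$$\operatorname{Top}_m(Z_\epsilon^{\mathsf A})\ge1-\delta,\qquad \operatorname{eRank}(Z_\epsilon^{\mathsf A})\le2m\,(C/m)^{\delta}.$$
*Every Adam run satisfies the time condition if $\|y_c\|_1\le1-1/\kappa$ for all $c$, or if the features form a balanced hierarchy as defined below.*

3. *If also $|S_i|\ge s/\kappa$ for all $i$, then for the runs in part 2,*
$$\frac{\operatorname{eRank}(Z_\epsilon^{\mathsf{Muon}})}{\operatorname{eRank}(Z_\epsilon^{\mathsf A})}\ge K^{-1}s^{\,1-f-\delta-K/\sqrt n}\ge K^{-1}s^{(1-f)/2}.$$

The bound on $\|y_c\|_1$ plays the role of the requirement in [1] that the class-specific component be the stronger one. For fixed $\epsilon$ and polynomial $C$, we have $\delta=O(1/n)$, and the ratio in part 3 is $\Omega(s^{1-f})$.

The last theorem describes what happens at arbitrarily small losses. A **balanced hierarchy** of depth $d\ge2$ has uniform class weights and nested partitions of $[C]$ into blocks of sizes $1=n_0'<n_1'<\dots<n_d'=C$. For $0\le l<d$, each block of level $l$ has its own coordinate, equal to $a_l>0$ on the block and zero elsewhere, with $a_0=1$. The model of [1] has $d=2$, $n_1'=n$, $C=mn$ and $a_1=a$.

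**Theorem 3 (Balanced hierarchies at every loss).** *The following hold for all block sizes and all positive amplitudes.*

1. *At every depth, for all runs and every $\epsilon\in(0,\log C)$, Muon has a strictly larger margin and effective rank than Adam. It also has strictly smaller Top-$k$ energy for every $1\le k<C-1$.*

2. *At depth two there is a unique $\epsilon_*\in(0,\log C)$ with the following property. Muon beats the GD flow in all these measures when $\epsilon>\epsilon_*$, and the GD flow beats Muon in all of them when $\epsilon<\epsilon_*$. For fixed $a$ and $m=\Theta(n)\to\infty$,*
$$\log\frac1{\epsilon_*}=\frac{\sqrt n}{a}\big(\log R+\log\log R+o(1)\big),\qquad R=am\sqrt n .$$

The sufficient threshold in the appendix of [1] has the same leading term. The reversal, its uniqueness and the second term are new. Part 2 shows that the range $\Lambda=O(\sqrt n\log n)$ for repeated features cannot be enlarged in order.

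The sizes of the gaps in Theorems 1 and 2 are also sharp, already for the flows in the model of [1]. There each class has $n-1$ competitors at the minimal gap, so $\gamma\ge\Lambda-\log\frac{C-1}{n-1}$. The margin difference is therefore $O(\log n)$. The top singular value has multiplicity $m-1$, so each effective rank is at least $m-1$. Muon's spectrum, given in (6), has effective rank $\Theta(mn^{1-f})$. The rank ratio is therefore $O(n^{1-f})$.

### 4.3 Proof Sketch

**Step 1: Control Muon one row at a time.** Subtracting the reconstruction $\xi$ from $e_c$ cancels the shared features and changes the vector by only $O(n^{-1/2})$. As long as the wrong classes have comparable probabilities, this produces an approximate singular pair of the gradient. Row $c$ of Muon's update is then close to $(0,e_c)$. Such updates raise all gaps at nearly the same rate, which keeps the probabilities comparable.

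**Step 2: Find a monotone quantity for Adam and GD.** Early in training, both methods raise the logits of classes that share a component with the true class. The later trajectory is not explicit. However, nonnegativity of the features forces the average excess of these logits to persist.

**Step 3: Read off margins and ranks.** Nearly equal gaps give a nearly optimal margin. A persistent excess concentrates the loss on a few competitors, which lowers the margin. It also creates a large component of rank at most $m$ in the logits.

## 5 Conclusion

We extended the margin and effective-rank advantages of Muon from identical blocks to overlapping features without symmetry. We also determined their order of magnitude and found the loss at which GD takes over in the original model.

Several limitations remain. The model is linear and uses full gradients. We do not analyze Adam's second-moment average or Newton–Schulz error. The rank bounds for the two baselines need the conditions in Theorem 2. For features that are not repeated, we reach $\Lambda=O(\sqrt n)$, and we do not know whether the further factor $\log n$ is attainable.

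## References

1. T. Ruan, F. Zhang, S. Wang, S. Zhang. Muon learns more robust and transferable features than Adam. arXiv:2606.09658, 2026.
2. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
3. C. Li, J. Gai, A. Risteski, J. M. Springer, A. Raghunathan. Pretraining data scale reverses the Muon–AdamW fine-tuning gap. arXiv:2611.03633, 2026.
4. S. Wang et al. Muon outperforms Adam in tail-end associative memory learning. arXiv:2509.26030, 2025.
5. B. Li, K. Wang, H. Zhong, P. Lu, L. Wang. Muon in associative memory learning: Training dynamics and scaling laws. arXiv:2602.05725, 2026.
6. X. Li, Q. Di, Y. Cao, Q. Gu. Muon learns facts better: Understanding the role of spectral orthogonalization. arXiv:2610.02798, 2026.
7. J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.
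8. S. Dragutinović, Y. Zhang, R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.
9. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
10. C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. arXiv:2502.04664, 2025.
11. E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.
12. R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.*, 1995.
13. E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
14. A. Saxe, J. McClelland, S. Ganguli. A mathematical theory of semantic development in deep neural networks. *PNAS*, 2019.
15. A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

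## Appendix A. Notations

**Constants.** Outside the proof of Theorem 3, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\kappa$, and $n$ is large. These constants do not depend on $\theta$, which is chosen last. Unmarked vector norms are Euclidean. We write $W=[W_{\rm s},W_{\rm f}]$, so that $WF=W_{\rm s}Y+W_{\rm f}$.

**Neighbourhoods.** Let $N_c$ be the union of the sets $S_i$ that contain $c$. Assumption 1 gives

$$\frac n\kappa\le|N_c|\le\frac{\kappa^2C}n,\qquad \sum_i|S_i|\le\kappa C,\qquad m\le\frac{\kappa^2C}n .\tag{2}$$

Column $c$ of the Gram matrix $\Sigma=F^\top F$ has entries $\asymp1$ on $N_c$ and vanishes elsewhere.

**Residuals.** Let $P$ be the columnwise softmax of $WF$, and put $D_\pi=\operatorname{diag}(C\pi_c)$ and $A(W)=(I-P)D_\pi$. Then $-\nabla\mathcal L=AF^\top/C$. Hence every run satisfies, for almost every $t$,

$$\dot W(t)=\Phi\big(H(t)F^\top\big),\tag{3}$$

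where $H(t)$ is a nonzero nonnegative combination of matrices $A(W(t'))$ with $t'\le t$. In particular, $H$ has zero column sums, a positive diagonal and strictly negative off-diagonal entries.

**The flows.** Along each flow, $-\dot{\mathcal L}$ is a norm or a squared norm of the gradient. While $\mathcal L\ge\epsilon$, some class has $\ell_c\ge\epsilon$, so $\|\nabla\mathcal L\|_F\ge(1-e^{-\epsilon})/(\kappa C)$. Each flow therefore reaches $\epsilon$.

The sign pattern of $A$ forces $\ker A^\top=\operatorname{span}(\mathbf 1)$, so the gradient always has rank $C-1$. The map $\operatorname{spec}$ is smooth on matrices of fixed rank. Hence the Muon flow is unique.

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

**Step 1: The logits of Muon.**

**Proposition 4 (Muon is nearly diagonal).** *Let $\epsilon$ be admissible, or let the features be repeated. Then $W=W_\epsilon^{\mathsf{Muon}}$ and $t=t_\epsilon$ satisfy*

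$$\mathbf 1^\top W=0,\qquad \|W\|_{\rm op}\le t,\qquad \max_c\|W^\top e_c-t(0,e_c)\|\lesssim t/\sqrt n .$$

*Moreover, $t$ and all gaps $q_{jc}$ equal $\Lambda(1+O(n^{-1/2}))$.*

The proof is in Appendix C.1. Together with (1), this gives part 1.

**Step 2: The logits of Adam and GD.**

**Proposition 5 (Neighbours keep an excess).** *There is $\theta_1\in(0,1]$, depending only on $\kappa$, such that the following holds for every Adam or GD run and every $\epsilon\in(0,\log C)$. After adding a constant to each column, $W_\epsilon F$ becomes a matrix $\hat Z$ that satisfies, for every $c$,*

$$\hat Z_{jc}\le0\quad(j\notin N_c),\qquad \frac1{|N_c|}\sum_{j\in N_c}\hat Z_{jc}\ge\theta_1\lambda .$$

The proof is in Appendix C.2.

**Step 3: The excess lowers the margin.** Choose a class $c$ with $\ell_c\ge\epsilon$. Put $M=\max_{j\ne c}\hat Z_{jc}$ and $\gamma_c=\hat Z_{cc}-M$. Since $\ell_c\ge\epsilon$, we have $\gamma_c\le\Lambda$. Proposition 5 and (2) give

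$$\theta_1\lambda\le M+\frac{\gamma_c}{|N_c|}\le M+\frac{\kappa\Lambda}n .$$

Admissibility gives $\Lambda/n\lesssim\lambda/\sqrt n$. Hence $M\ge x:=\theta_1\lambda/2$.

All gaps in column $c$ are at least $\gamma_c$. Those with $j\notin N_c$ are at least $\gamma_c+x$. Put $\beta=(|N_c|-1)/(C-1)\le\kappa^2/n$. The inequality $e^\epsilon-1\le\sum_{j\ne c}e^{-q_{jc}}$ then yields

$$e^{\gamma_c-\Lambda}\le\beta+(1-\beta)e^{-x}=e^{-x}\big(1+\beta(e^x-1)\big)\le\exp(-x+\beta xe^x)\le e^{-x/2}.$$

The last inequality uses $e^x\le\sqrt n$. Therefore

$$\gamma(W_\epsilon^{\mathsf A})\le\Lambda-\theta_1\lambda/4 .$$

By part 1, Muon's shortfall from $\Lambda$ is $O(\Lambda/\sqrt n)$. For admissible $\epsilon$,

$$\frac{\Lambda}{\lambda\sqrt n}\le\max\{n^{-1/2},\theta\}.\tag{4}$$

So this shortfall is at most $\theta_1\lambda/8$ when $\theta$ is small and $n_0$ is large. Taking also $\theta\le\theta_1/8$ proves part 2. ∎

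### B.2 Proof of Theorem 2

We use the Eckart–Young theorem in the form

$$\|Z\|_F^2\,\big(1-\operatorname{Top}_m(Z)\big)=\min_{\operatorname{rank}X\le m}\|Z-X\|_F^2 .\tag{5}$$

**Step 1: The spectrum of Muon.** By Proposition 4, $Z=W_{\rm s}Y+W_{\rm f}$ and $\|W_{\rm f}-tI\|_F\lesssim t\sqrt{C/n}$. If $X$ has rank at most $m$, then $X-W_{\rm s}Y$ has rank at most $2m$. Using (2),

$$\|Z-X\|_F\ge t\sqrt{C-2m}-\|W_{\rm f}-tI\|_F\ge t\sqrt C\,\big(1-O(n^{-1/2})\big).$$

On the other hand, $\|Z\|_F^2\le t^2\|F\|_F^2=t^2C/(1-f)$. Equation (5) now gives $\operatorname{Top}_m(Z)\le f+O(n^{-1/2})$. The lower bound with $X=0$ also gives $\|Z\|_F^2\ge t^2C/2$.

Next, $\sigma_i(Z)^2\le t^2\sigma_i(F)^2=t^2(1+\sigma_i(Y)^2)$. The matrix $Y$ has rank at most $m$. Its row sums are at most $\kappa s$ and its column sums are at most $\kappa^2$, so $\|Y\|_{\rm op}^2\le\kappa^3s$. Hence $p_i\le2/C$ for $i>m$, and $p_i\le2(1+\kappa^3s)/C$ for $i\le m$. It follows that

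$$\log\operatorname{eRank}(Z)\ge\log(C/2)-\operatorname{Top}_m(Z)\log(1+\kappa^3s).$$

This proves part 1.

**Step 2: The total energy of Adam and GD is large.** For each $c$, consider

$$w=\frac{\mathbf 1_{N_c}}{|N_c|}-\frac{\mathbf 1-\mathbf 1_{N_c}}{C-|N_c|}.$$

This vector is orthogonal to $\mathbf 1$, and $\|w\|^2\le2/|N_c|$. Proposition 5 gives $w^\top Ze_c\ge\theta_1\lambda$. By Cauchy–Schwarz, $\|Ze_c\|^2\gtrsim n\lambda^2$. Summing over $c$ gives $\|Z\|_F^2\gtrsim Cn\lambda^2$.

**Step 3: Their class-specific energy is small.** We show that $\|\Pi W_{\rm f}\|_F\lesssim\Lambda\sqrt C$.

For GD we use the standard distance estimate for convex losses. The classifier $U=\Lambda[0,I]$ has loss $\epsilon$. Along the flow, up to time $t_\epsilon$,

$$\frac d{dt}\|W-U\|_F^2\le-2(\mathcal L(W)-\epsilon)\le0 .$$

For a step $W^+=W-\eta\nabla\mathcal L(W)$ of the stated size, smoothness gives $\eta\|\nabla\mathcal L(W)\|_F^2\le2(\mathcal L(W)-\mathcal L(W^+))$. Combining this with convexity,

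$$\|W^+-U\|_F^2\le\|W-U\|_F^2-2\eta\,(\mathcal L(W^+)-\epsilon).$$

This also applies to the shortened last step, which ends at $t_\epsilon$. In both cases, $\|W_\epsilon\|_F\le2\|U\|_F=2\Lambda\sqrt C$.

For Adam, the sign pattern of $H$ gives $W_{\rm f}=t(2I-\mathbf 1\mathbf 1^\top)$. Hence $\|\Pi W_{\rm f}\|_F\le2t_\epsilon\sqrt C\le2\kappa\Lambda\sqrt C$.

We now check the two sufficient conditions for $t_\epsilon\le\kappa\Lambda$. The entries of $W_{\rm s}$ lie in $[-t,t]$, so $q_{jc}\ge2t(1-\|y_c\|_1)$. If $\|y_c\|_1\le1-1/\kappa$ for all $c$, then (1) gives $2t_\epsilon/\kappa\le\Lambda$. In a balanced hierarchy, Adam's margin is $2t$ by (6) and (7), so $2t_\epsilon\le\Lambda$.

**Step 4: Comparing the spectra.** Take $X=\Pi W_{\rm s}Y$ in (5). Steps 2 and 3 give

$$\tau:=1-\operatorname{Top}_m(Z)\lesssim\frac{\Lambda^2}{n\lambda^2}.$$

So $\tau\le\delta$ for $K$ large. Splitting the entropy between the first $m$ indices and the rest gives

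$$\log\operatorname{eRank}(Z)\le\log2+(1-\tau)\log m+\tau\log C\le\log(2m)+\delta\log(C/m).$$

This proves part 2.

With $K$ fixed, (4) allows us to choose $\theta$ and $n_0$ so that

$$\delta+\frac K{\sqrt n}\le\frac1{2(1+\kappa^3)}\le\frac{1-f}2 .$$

Under the hypothesis of part 3, (2) gives $m\le\kappa^2C/s$. Hence $\operatorname{eRank}(Z_\epsilon^{\mathsf A})\le2\kappa^2Cs^{-(1-\delta)}$. Dividing the bound of Step 1 by this one proves part 3, provided $K$ was chosen large enough. ∎

### B.3 Proof of Theorem 3

Let $E_l$ be the matrix that averages over blocks of level $l$. The matrices $\Pi_j=E_{j-1}-E_j$, for $1\le j\le d$, are mutually orthogonal projections with sum $\Pi$. Put

$$\mu_j=\sum_{l<j}a_l^2n_l',\qquad \nu_j=\sum_{l<j}a_ln_l' .$$

Since $\Sigma=\sum_{l<d}a_l^2n_l'E_l$, we have $\Sigma\Pi_j=\mu_j\Pi_j$.

**Step 1: The trajectories of Muon and Adam.** Suppose all logit matrices so far lie in $\operatorname{span}\{E_l\}$. This span consists of the matrices whose entries depend only on the level of the smallest block containing both indices. Then $H$ also lies in the span. It is therefore the Laplacian of a complete graph with positive weights, so $H=\sum_jh_j\Pi_j$ with all $h_j>0$.

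The matrices $\Pi_jF^\top/\sqrt{\mu_j}$ are partial isometries with mutually orthogonal row spaces and column spaces. Thus

$$\operatorname{spec}(HF^\top)=\sum_j\Pi_jF^\top/\sqrt{\mu_j}.$$

For each block $S\ne[C]$, the vector $H\mathbf 1_S$ is strictly positive on $S$ and strictly negative outside $S$. The corresponding column of Adam's update is therefore $2\mathbf 1_S-\mathbf 1$.

Both updates are constant and keep the logits in the span. We conclude that

$$Z^{\mathsf{Muon}}(t)=t\sum_j\sqrt{\mu_j}\,\Pi_j,\qquad Z^{\mathsf{Adam}}(t)=2t\sum_j\nu_j\Pi_j .\tag{6}$$

For iterations this follows by induction. For the Muon flow it follows from uniqueness. For the Adam flow it follows because strict signs persist in a neighbourhood of the trajectory.

**Step 2: Muon against Adam.** Block sizes at least double from level to level. By Cauchy–Schwarz, $\nu_j^2\le\mu_j\sum_{l<j}n_l'<\mu_jn_j'$. Hence, for $1\le j<d$,

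$$\frac{\nu_{j+1}^2}{\nu_j^2}>1+\frac{a_j^2(n_j')^2}{\nu_j^2}>1+\frac{a_j^2n_j'}{\mu_j}=\frac{\mu_{j+1}}{\mu_j}.$$

So $\nu_j/\sqrt{\mu_j}$ is strictly increasing in $j$. Lemma 8 proves part 1.

**Step 3: A single crossing with GD.** At depth two, Ruan et al. [1, proposition on GD logit dynamics] prove that the GD flow has $Z=u\Pi_1+v\Pi_2$, with $u(0)=v(0)=0$ and

$$\dot u=\frac{e^{-u}+(m-1)e^{-q}}{m\,e^{\mathcal L}},\qquad \dot v=\frac{(1+a^2n)e^{-q}}{e^{\mathcal L}}.$$

Here $q=u+(v-u)/n$ and $e^{\mathcal L}=1+(n-1)e^{-u}+n(m-1)e^{-q}$. The loss decreases strictly to zero, so $u$ increases to infinity.

Put $w=v-u$ and $X=1+a^2mn$. Dividing the two equations gives

$$\frac{dw}{du}=\frac{X-e^{w/n}}{e^{w/n}+m-1}.$$

The right side is strictly decreasing in $w$. It equals $a^2n$ at $w=0$ and vanishes at $w=n\log X$. Thus $w$ is an increasing, strictly concave and bounded function of $u$. Consequently $w/u$ decreases strictly from $a^2n$ to $0$.

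By (6), Muon has the constant ratio $w/u=\omega:=\sqrt{1+a^2n}-1$, which lies in $(0,a^2n)$. The two ratios agree at exactly one value $u_*$. Let $\epsilon_*$ be the loss of GD there. Lemma 8 gives the claimed orderings on both sides of $\epsilon_*$.

**Step 4: Locating the crossing.** Integrating the last differential equation gives

$$u=\frac{(m-1)w}X+n\Big(1+\frac{m-1}X\Big)\log\frac{X-1}{X-e^{w/n}}.$$

Let $y=\omega u_*/n$ be the value of $w/n$ at the crossing, so that $0<y<\log X$. We have $(m-1)/X=O(1/n)$ and $\omega=a\sqrt n+O(1)$. Substituting $u=ny/\omega$ and $w=ny$ gives

$$\log\frac{X-1}{X-e^y}=(1+o(1))\frac y\omega=o(1).$$

It follows that $(e^y-1)/(X-1)=(1+o(1))y/\omega$, that is, $(e^y-1)/y=(1+o(1))R$. Since $R\to\infty$, we obtain $y=\log R+\log\log R+o(1)$.

Finally, $(n-1)e^{-u_*}\le e^{\epsilon_*}-1\le Ce^{-u_*}$. Hence

$$\log\frac1{\epsilon_*}=u_*+O(\log n)=\frac{\sqrt n}a\,(y+o(1)).$$

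This proves part 2. ∎

## Appendix C. Proofs of Supporting Propositions

### C.1 Proof of Proposition 4

The update $O(t)=\operatorname{spec}(H(t)F^\top)$ has operator norm one and satisfies $\mathbf 1^\top O=0$. This gives the first two claims. The main task is to establish

$$\max_c\|O(t)^\top e_c-(0,e_c)\|\lesssim n^{-1/2}.\tag{$*$}$$

We have $\dot q_{jc}=\langle O^\top(e_c-e_j),x_c\rangle$ and $\|x_c\|\lesssim1$. So whenever $(*)$ holds, $|\dot q_{jc}-1|\le K_1/\sqrt n$ for a constant $K_1$ that depends only on $\kappa$.

**General features.** Let $T$ be the first time at which $|q_{jc}(t)-t|=1$ for some pair, with $T=\infty$ if this never happens. For $t\le T$ and $j\ne c$, the probability $P_{jc}$ is within a factor $e^2$ of $e^{-t}/(1+(C-1)e^{-t})$. All off-diagonal entries of $A(W(t))$ are thus within a factor $\rho=\kappa e^2$ of a common negative number.

This property is preserved by nonnegative combinations, so $H(t)$ has it for $t\le T$. The map $\operatorname{spec}$ ignores positive scaling. Hence Lemma 7 gives $(*)$ on $[0,T]$. On that interval $|q_{jc}(t)-t|\le K_1t/\sqrt n$, which forces $T\ge\sqrt n/K_1$.

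Take $\theta\le1/(2K_1)$ and suppose $\Lambda\le\theta\sqrt n$. If the run had not reached loss $\epsilon$ before time $2\Lambda\le T$, then at that time all gaps would be at least $\Lambda$, and the loss would be at most $\epsilon$. Therefore $t_\epsilon\le2\Lambda\le T$, and $(*)$ holds up to $t_\epsilon$.

**Repeated features.** Let $B$ be the set of classes with the same pair $(y_c,\pi_c)$ as $c$. Permuting $B$, together with its class-specific coordinates, preserves the loss and the update rule. The run is invariant under these permutations, by induction for iterations and by uniqueness for the flow. So $H$ commutes with them.

Put $z=e_c-\mathbf 1_B/|B|$. Then $Yz=0$ and $Hz=H^\top z=\sigma z$, where $\sigma=H_{cc}-H_{jc}>0$ for any $j\in B\setminus\{c\}$. With $G=HF^\top$, we obtain $G(0,z)=\sigma z$ and $G^\top z=\sigma(0,z)$. Lemma 6 gives $O^\top z=(0,z)$. Since $\|z-e_c\|\le n^{-1/2}$, the bound $(*)$ holds at all times.

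**Conclusion.** In both cases, integrating $(*)$ gives the row estimate and $q_{jc}=t_\epsilon(1+O(n^{-1/2}))$. By (1), $\Lambda$ lies between the smallest and the largest gap. This gives the last claim. ∎

### C.2 Proof of Proposition 5

**Step 1: The early phase.** Let $\operatorname{osc}(t)$ be the largest difference between two entries in the same column of $W(t)F$. Let $t_1$ be the smaller of $t_\epsilon$ and the first time at which $\operatorname{osc}=\frac12\log n$. If $t_1=t_\epsilon$, then (1) gives $\operatorname{osc}(t_1)\ge\Lambda$. In either case,

$$\operatorname{osc}(t_1)\ge\lambda/2 .$$

For $t\le t_1$, every softmax probability is at most $\sqrt n/C$. Hence

$$H(t)=h(t)\,(I-\bar P(t))\,D_\pi,\qquad h(t)>0,\qquad 0\le\bar P_{jk}(t)\le\sqrt n/C .$$

Suppose a vector $z$ has entries $O(1)$ and support of size $O(C/n)$. Then, for $t\le t_1$,

$$(Hz)_j=h\big(C\pi_jz_j+O(n^{-1/2})\big).\tag{$**$}$$

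By (2) and Assumption 1, this applies to every column of $\Sigma$ and of $Y^\top$.

**Step 2: GD.** Take $\hat Z=WF$. By (3), its time derivative is $H\Sigma$. For $j\notin N_c$ and at all times,

$$(H\Sigma)_{jc}=\sum_{k\in N_c}H_{jk}\Sigma_{kc}\le0,$$

because only off-diagonal entries of $H$ occur in the sum. Thus $\hat Z_{jc}$ is nonincreasing and nonpositive. The columns of $\hat Z$ sum to zero, so $\sum_{j\in N_c}\hat Z_{jc}$ is nondecreasing along the whole run.

Put $\tau_1=\int_0^{t_1}h(t)\,dt$. By $(**)$, all entries of $\hat Z(t_1)$ are $O(\tau_1)$, and $\hat Z_{jc}(t_1)\gtrsim\tau_1$ for $j\in N_c$. The first fact gives $\tau_1\gtrsim\operatorname{osc}(t_1)\ge\lambda/2$. The second fact and monotonicity give

$$\sum_{j\in N_c}\hat Z_{jc}(t_\epsilon)\gtrsim\lambda|N_c| .$$

**Step 3: Adam.** Let $\hat W(t)$ be obtained by adding $t$ to every entry of $W(t)$, and take $\hat Z=\hat WF$. This changes each column of logits by a constant. Every entry of $\hat W$ starts at zero and has derivative in $[0,2]$.

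If $F_{rj}=0$, then

$$(HF^\top)_{jr}=\sum_{k\ne j}H_{jk}F_{rk}<0$$

at all times, so $\hat W_{jr}=0$ throughout. If $j\notin N_c$, then $x_j$ and $x_c$ have disjoint supports, and therefore $\hat Z_{jc}=0$.

If $j\in S_i$, then $(**)$ gives $(HY^\top)_{ji}>0$ for $t\le t_1$. Hence $\hat W_{ji}(t_1)=2t_1$, and this entry never decreases afterwards. All entries of $\hat W$ and $F$ are nonnegative, so $\hat Z_{jc}(t_\epsilon)\ge2t_1/\kappa$ for every $j\in N_c$.

Finally, all entries of $\hat Z(t_1)$ are $O(t_1)$. Thus $t_1\gtrsim\operatorname{osc}(t_1)\ge\lambda/2$, which completes the proof. ∎

## Appendix D. Proofs of Supporting Lemmas

**Lemma 6 (Approximate singular pairs).** *Let $G$ be any real matrix and let $O=\operatorname{spec}(G)$. For all vectors $u,v$ and every $\sigma>0$,*

$$\|O^\top u-v\|\le\frac{\|Gv-\sigma u\|+\|G^\top u-\sigma v\|}{\sigma}.$$

*Proof.* Put $|G|=(G^\top G)^{1/2}$. The compact singular value decomposition gives $|G|=O^\top G$ and $|G|O^\top=G^\top$. Therefore

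$$(|G|+\sigma I)(O^\top u-v)=(G^\top u-\sigma v)-O^\top(Gv-\sigma u).$$

The claim follows from $|G|+\sigma I\succeq\sigma I$ and $\|O\|_{\rm op}\le1$. ∎

**Lemma 7 (Rows of the polar factor).** *Let Assumption 1 hold and put $\rho=\kappa e^2$. Suppose $H$ has zero column sums and off-diagonal entries in $[-\rho/C,\,-1/(\rho C)]$. Then $O=\operatorname{spec}(HF^\top)$ satisfies $\|O^\top e_c-(0,e_c)\|\lesssim n^{-1/2}$ for every $c$.*

*Proof.* Write $H=D-Q$, where $D$ is the diagonal part of $H$. The diagonal entries of $D$ lie in $[1/(2\rho),\rho]$, and $0\le Q_{jk}\le\rho/C$. Let $\xi$ be the vector that Assumption 1 provides for class $c$. Set

$$G=HF^\top,\qquad \sigma=D_{cc},\qquad u=\sigma D^{-1}(e_c-\xi),\qquad v=(0,e_c).$$

Then $\|u-e_c\|\lesssim n^{-1/2}$ and $\|u\|_1\lesssim1$. Since $C\gtrsim n$, the first residual satisfies

$$\|Gv-\sigma u\|=\|\sigma(e_c-u)-Qe_c\|\lesssim n^{-1/2}.$$

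For the second residual, $Y(e_c-\xi)=0$ gives

$$G^\top u-\sigma v=F\big(\sigma(e_c-\xi)-Q^\top u\big)-\sigma v=-\sigma(0,\xi)-FQ^\top u .$$

Every entry of $Q^\top u$ is $O(1/C)$, and $F$ is nonnegative. By (2) and the upper bound on $|S_i|$,

$$\|FQ^\top u\|^2\lesssim\frac{\|F\mathbf 1\|^2}{C^2}\lesssim\frac{C+\sum_i|S_i|^2}{C^2}\lesssim\frac1n .$$

Both residuals are thus $O(n^{-1/2})$, and $\sigma\asymp1$. Lemma 6 gives $\|O^\top u-v\|\lesssim n^{-1/2}$. Replacing $u$ by $e_c$ adds another $O(n^{-1/2})$. ∎

**Lemma 8 (Comparison in a balanced hierarchy).** *Let $Z=\sum_jz_j\Pi_j$ and $Z'=\sum_jz_j'\Pi_j$ have positive, strictly increasing coefficients and equal loss. Suppose $z_j'/z_j$ is strictly increasing in $j$. Then $Z$ has strictly larger margin and effective rank than $Z'$, and strictly smaller Top-$k$ energy for $1\le k<C-1$.*

*Proof.* Take two classes whose smallest common block has level $j$. Reading off the entries of the projections, their gap in $Z$ is

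$$\sum_{i<j}z_i\Big(\frac1{n_{i-1}'}-\frac1{n_i'}\Big)+\frac{z_j}{n_{j-1}'}.\tag{7}$$

This is a convex combination of $z_1,\dots,z_j$ with positive weights. Hence the margin of $Z$ is $z_1$, and likewise that of $Z'$ is $z_1'$.

If $z_1'\ge z_1$, then $z_j'>z_j$ for all $j\ge2$. By (7), $Z'$ would have strictly smaller loss than $Z$, a contradiction. So $z_1>z_1'$.

Now list the $C-1$ normalized squared singular values $p_i$ of $Z$ and $p_i'$ of $Z'$ in decreasing order. The ratio $p_i'/p_i$ is nonincreasing and not constant, and both lists sum to one. Thus $p_i'-p_i$ starts positive, ends negative and changes sign once. Its partial sums are strictly positive for $1\le k<C-1$, which is the Top-$k$ claim. In particular, $p'$ majorizes $p$ and differs from it. Entropy is strictly Schur-concave [15], so $\operatorname{eRank}(Z)>\operatorname{eRank}(Z')$. ∎
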